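# The Worst-Case Loss of Subdiagonal Relay Precoders in Gaussian Amplify-and-Forward Relay Channels Is Half a Bit

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider strictly causal linear relaying on the real scalar full-duplex Gaussian relay channel with average power constraints. Gohary and Yanikomeroglu stated that subdiagonal relay precoders are rate-optimal in this setting. We show that this fails already at block length three, and we prove a sharp replacement. When rates are optimized over the block length, subdiagonal precoders lose at most half a bit per channel use relative to general precoders, and no smaller constant is valid. No fixed number $m$ of subdiagonals is lossless on all channels, but the worst-case loss tends to zero as $m\to\infty$. When the relay power is unconstrained, the worst-case loss is exactly $\frac12\log_2\xi_m$ bits, where $\xi_m>1$ solves $\xi^m=\xi^{m-1}+1$. Finally, the largest gap between subdiagonal precoding and the cut-set bound is exactly $\log_2(5/3)\approx0.737$ bits, which improves the known one-bit guarantee for amplify-and-forward relaying.

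***Index Terms*—** Amplify-and-forward relaying, banded matrices, constant gap, Lagrangian duality, relay memory.

## I. INTRODUCTION

A relay can assist a source by decoding its message, by compressing what it observes [1], or by retransmitting linear combinations of past observations. The last option, amplify-and-forward (AF) or linear relaying, is the simplest to implement. El Gamal, Mohseni and Zahedi [2] expressed its best rate as a limit of nonconvex problems in an input covariance and a strictly lower triangular relay precoder.

Much of the subsequent work restricts one of these two matrices. Time-invariant relay filters were optimized by Kim, Sung and Lee [3], and their noncausal version by Sung and Kim [4]. Kosut, Effros and Langberg [5] restricted the covariance to rank one and improved on the energy per bit of the two-dimensional scheme of [2]. Chang, Chung and Lee [6] showed that a relay that is either silent or repeats its last sample at full power comes within one bit per real dimension of the cut-set bound.

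The strongest structural statement is due to Gohary and Yanikomeroglu [7, Theorem 1]. It asserts that nothing is lost by using a subdiagonal precoder, that is, a relay that forwards only its most recent sample with a time-varying gain.

This paper determines the actual cost of that restriction. Let $\Gamma_m$ be the largest rate loss, over all gains and powers, incurred by a relay that combines only its last $m$ samples. Both rates in this comparison are optimized over the block length. The statement in [7] implies $\Gamma_1=0$. We prove the following.

1. $\Gamma_1$ is exactly half a bit. The guarantee is met by time sharing between a silent relay and constant-gain relaying.
2. $\Gamma_m>0$ for every $m$, and $\Gamma_m\to0$. Thus any prescribed accuracy is attained with a memory that does not depend on the channel.
3. With unconstrained relay power, the worst-case loss can be computed exactly for every $m$.
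4. The one-bit guarantee of [6] can be lowered to $\log_2(5/3)$ bits, and no further for subdiagonal precoders.

The half-bit bound rests on a closed-form upper bound for all strictly causal precoders. The exact loss for memory $m$ rests on an inequality for the minors of a banded matrix. Neither requires solving the problem of [2].

Several ingredients are borrowed. Optimizing the covariance first, for a fixed precoder, is the approach of [7]. Time sharing of linear schemes appears in [2], and bursty AF was used for constant-gap results on diamond networks in [8]. The standard matrix inequalities that we use can be found in [9].

Section II states the design problem, and Section III eliminates the covariance. Section IV contains the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendixes.

*Notation:* Rates are in nats unless bits are specified. We write $C(x)=\frac12\ln(1+x)$ and $\ln_+x=\max\{0,\ln x\}$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The $k\times k$ matrix with ones on the subdiagonal and zeros elsewhere is $S_k$.

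## II. SYSTEM MODEL AND DESIGN PROBLEM

Over a block of length $k$, the relay receives $Y_1=aX+Z_1$ and sends $X_1=DY_1$, where $D$ is strictly lower triangular. The destination receives $Y=X+bX_1+Z$. The noises are independent, white and Gaussian with variance $N$, and $ab\neq0$. The source and relay powers per channel use are $P_1>0$ and $P_2>0$.

We scale the noise to unit variance and absorb $b$ and the sign of $a$ into $D$. Thus $a>0$, $b=1$, and the powers become $P=P_1/N$ and $Q=b^2P_2/N$. Put
$$H=I+aD,\qquad K=I+DD^T.$$
Gaussian inputs are optimal [2]. An input covariance $\Sigma$ yields the rate $\mathcal I/(2k)$, where
$$\mathcal I(\Sigma,D)=\ln\frac{\det(K+H\Sigma H^T)}{\det K},\tag{1}$$
and the constraints are
$$\Sigma\succeq0,\qquad \operatorname{Tr}\Sigma\le kP,\qquad \operatorname{Tr}\big(D(I+a^2\Sigma)D^T\big)\le kQ.\tag{2}$$

A precoder has *memory $m$* if $D_{ij}=0$ unless $1\le i-j\le m$. Its entries may vary with time. Let $R_m^{(k)}(P,Q)$ be the supremum of $\mathcal I/(2k)$ subject to (2) over such precoders, and let $R_m=\sup_kR_m^{(k)}$. Then $R_1$ is the rate of subdiagonal precoding, and $R_\infty$ is the unrestricted rate, denoted by $R_{AF}$ in [7]. We write $R_m(P,\infty)=\sup_QR_m(P,Q)$ and
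$$\Gamma_m=\sup_{a,P,Q>0}\big(R_\infty(P,Q)-R_m(P,Q)\big).$$

Direct sums preserve memory and implement time sharing. Irrational time fractions can be rounded down, with the remaining slots left idle. Hence each $R_m$ is concave and nondecreasing in $(P,Q)$.

Our reference scheme uses $\Sigma=PI$ and $D=dS_k$ with $d^2=Q/(1+a^2P)$. For any square matrix $G$, the Cauchy–Binet formula gives
$$\det(I+PG^TG)=\sum_{|\mathcal S|=|\mathcal T|}P^{|\mathcal S|}\big(\det G[\mathcal T,\mathcal S]\big)^2,\tag{3}$$
where $\mathcal T$ and $\mathcal S$ are sets of rows and columns. Apply this to $G=K^{-1/2}H$ and keep the terms with $\mathcal T=\mathcal S+1$. These submatrices are triangular, so
$$\mathcal I\ge(k-1)\ln\Big(1+\frac{Pa^2d^2}{1+d^2}\Big).$$
The relay may also be silent. Therefore $R_1\ge R_{\rm TS}$, where the time-sharing rate $R_{\rm TS}$ is the upper concave envelope on $[0,\infty)^2$ of
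$$r(P,Q)=\max\Big\{C(P),\ C\Big(\frac{a^2PQ}{1+a^2P+Q}\Big)\Big\}.\tag{4}$$

## III. ELIMINATING THE TRANSMIT COVARIANCE FOR A GIVEN PRECODER

Attach the multipliers $1/L$ and $\beta^2/L$ to the two power constraints, where $L>0$ and $\beta\ge0$. Put $\alpha=1/a$ and $W=aD$, so that $H=I+W$ and $K=I+\alpha^2WW^T$. Define
$$M=I+\beta^2W^TW,\qquad G=K^{-1/2}HM^{-1/2},$$
and let $g_1,\dots,g_k$ be the eigenvalues of $G^TG$.

With $J_\alpha=I-\alpha^2W$ and $J_\beta=I-\beta^2W$, direct expansion gives
$$(1+\alpha^2)K=\alpha^2HH^T+J_\alpha J_\alpha^T,\qquad(1+\beta^2)M=\beta^2H^TH+J_\beta^TJ_\beta.\tag{5}$$
Since $K,M\succeq I$, it follows that
$$g_i\le1+\min\{\alpha^{-2},\beta^{-2}\},\qquad R_\infty(P,Q)\le C\big((1+a^2)P\big).\tag{6}$$

The water-filling value of a single mode is
$$\phi(u)=\max_{p\ge0}\{\ln(1+pu)-p\}=\begin{cases}0,&u\le1,\\ \ln u-1+1/u,&u\ge1.\end{cases}$$
This function is nondecreasing, and for $u>0$ and $c\ge1$ it satisfies
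$$\phi(cu)\le\phi(u)+\ln c,\qquad \ln u-1\le\phi(u)\le\min\Big\{\ln u-1+\frac1u,\ \ln\Big(1+\frac ue\Big)\Big\}.\tag{7}$$
The last bound uses $y\le\ln(1+ey)$ for $0\le y\le1$. Define
$$F(W)=\sum_{i=1}^k\phi(Lg_i)-\frac{\alpha^2\beta^2}{L}\|W\|^2,\tag{8}$$
and let $F_m(\alpha,\beta,L)$ be the supremum of $F(W)/k$ over all $k$ and all $W$ of memory $m$.

*Lemma 1:* Every pair $(\Sigma,D)$ satisfying (2) obeys
$$\mathcal I(\Sigma,D)\le k(P+\beta^2Q)/L+F(W).\tag{9}$$
Moreover, for $P,Q>0$ and $1\le m\le\infty$,
$$2R_m(P,Q)=\inf_{L,\beta>0}\big\{(P+\beta^2Q)/L+F_m(\alpha,\beta,L)\big\}.\tag{10}$$
The same formula holds for $R_{\rm TS}$, with $F_m$ replaced by
$$F_{\rm TS}=\max\Big\{\phi(L),\ \sup_{\sigma\ge0}\Big[\phi\big(L\omega(\sigma)^2\big)-\frac{\alpha^2\beta^2\sigma^2}{L}\Big]\Big\},\quad \omega(\sigma)=\frac{\sigma}{\sqrt{(1+\alpha^2\sigma^2)(1+\beta^2\sigma^2)}},\tag{11}$$
and $F_{\rm TS}\le F_1$.

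*Proof:* Substitute $\Sigma=LM^{-1/2}\Sigma'M^{-1/2}$. Then $\mathcal I$ minus the two weighted powers equals
$$\ln\det(I+LG\Sigma'G^T)-\operatorname{Tr}\Sigma'-\alpha^2\beta^2\|W\|^2/L.$$
By water-filling, the maximum over $\Sigma'\succeq0$ is $F(W)$. This gives (9), and also
$$F_m=\sup_{P',Q'\ge0}\{2R_m(P',Q')-(P'+\beta^2Q')/L\}.$$
The function $2R_m$ is finite, concave and nondecreasing, so it has a nonnegative supergradient at $(P,Q)$. Increasing both components by an arbitrarily small amount gives positive multipliers and proves (10).

The same argument applies to $R_{\rm TS}\le R_1$. Substituting $Q'=\sigma^2(\alpha^2+P')$ in (4) and maximizing over $P'$ gives (11). ∎

## IV. RESTRICTING THE RELAY PRECODER

### A. Worst-Case Loss of Subdiagonal and Banded Precoders

Let $\xi_m$ be the unique root greater than one of $\xi^m=\xi^{m-1}+1$. Thus $\xi_1=2$, $\xi_2$ is the golden ratio, and $\ln\xi_m\sim(\ln m)/m$.

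***Theorem 1:***

1. For all $a,P,Q>0$,
$$R_{\rm TS}\le R_1\le R_\infty\le R_{\rm TS}+\tfrac12\ln2.$$
The constant is sharp even for time-varying subdiagonal precoders: $\Gamma_1=\frac12\ln2$, which is half a bit.
2. For every finite $m$, $\Gamma_m\ge\frac12\ln\xi_m$.
3. $\Gamma_m\to0$ as $m\to\infty$.

The upper bound in part 1 is proved in Section IV-B. Its sharpness and part 2 are proved in Section IV-C. Part 3 is proved in Appendix C.

### B. The Half-Bit Guarantee

For $\alpha,\beta>0$, put
$$s=\alpha+\beta,\qquad\Pi=(1+\alpha^2)(1+\beta^2)=s^2+(1-\alpha\beta)^2,\qquad v=\max\{1,\ L,\ L/s^2\}.$$

*Lemma 2:* For all $\alpha,\beta,L>0$, we have $F_{\rm TS}\ge\ln v-1+\dfrac3{4v}$.

*Proof:* If $v=1$ or $v=L$, then $F_{\rm TS}\ge\phi(v)$, which suffices. If $v=L/s^2$, take $\sigma^2=1/(\alpha\beta)$ in (11). Then $\omega(\sigma)=1/s$, and the subtracted term is $\alpha\beta/(s^2v)\le1/(4v)$. ∎

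The matching upper bound is where strict causality enters.

*Lemma 3:* If $0<\alpha,\beta\le1$ and $u\ge L\Pi/s^2$, then $F_\infty\le\ln u-1+\dfrac3{2u}$.

*Proof:* See Appendix A. ∎

If $\alpha,\beta\le1$, then $\Pi\le s^2+1$, so Lemma 3 applies with $u=2v$. Otherwise (6) gives $g_i\le2$, and so $F_\infty\le\phi(2v)$. In both cases,
$$F_\infty\le\ln(2v)-1+\frac3{4v}\le F_{\rm TS}+\ln2.$$
Lemma 1 now gives $R_\infty\le R_{\rm TS}+\frac12\ln2$.

### C. Exact Loss for Unconstrained Relay Power

***Theorem 2:*** Let $a>0$, let $m$ be finite, and define
$$\Delta_m(a)=\min\Big\{\frac12\ln(1+a^2),\ \frac1{2m}\ln(1+a^{-2})\Big\}.$$
For every $P>0$, we have $R_\infty(P,\infty)=C((1+a^2)P)$ and
$$R_\infty(P,\infty)-R_m(P,\infty)\le\Delta_m(a).\tag{12}$$
The left side of (12) tends to $\Delta_m(a)$ as $P\to\infty$. Its supremum over $a$ and $P$ is $\frac12\ln\xi_m$.

*Proof:* Use the slots $0,\dots,nm$ with $\Sigma=PI$. For a gain $t>0$, let $X_{1,0}=0$ and
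$$X_{1,j+1}=\begin{cases}t\,Y_{1,j},&m\mid j,\\ t\,(Y_{1,j}-X_{1,j}/a),&\text{otherwise}.\end{cases}\tag{13}$$
The recursion restarts every $m$ slots, so the precoder has memory $m$. Its repeated magnification resembles that of the Schalkwijk–Kailath scheme [10], although there is no feedback here.

For $0\le j<nm$, the destination forms
$$V_j=\begin{cases}Y_{j+1}/t=aX_j+Z_{1,j}+(X_{j+1}+Z_{j+1})/t,&m\mid j,\\[2pt] Y_j+aY_{j+1}/t=(1+a^2)X_j+Z_j+aZ_{1,j}+a(X_{j+1}+Z_{j+1})/t,&\text{otherwise}.\end{cases}$$
As $t\to\infty$, these become independent Gaussian channels with signal-to-noise ratios $a^2P$ and $(1+a^2)P$, respectively. The limiting noise covariance is nonsingular, so the mutual information converges. Letting $n\to\infty$ afterwards gives
$$R_m(P,\infty)\ge\frac{m-1}m\,C\big((1+a^2)P\big)+\frac1m\,C(a^2P).\tag{14}$$

Letting $m\to\infty$ in (14) and using (6) identifies $R_\infty(P,\infty)$. Inequality (12) follows from (14) and $R_m\ge C(P)$. The converse as $P\to\infty$ is proved in Appendix B.

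The first term of $\Delta_m(a)$ increases with $a$, and the second decreases. They agree when $a^2(1+a^2)^{m-1}=1$, that is, when $1+a^2=\xi_m$. ∎

Since $R_m(P,Q)\to R_m(P,\infty)$ as $Q\to\infty$, also for $m=\infty$, Theorem 2 gives $\Gamma_m\ge\frac12\ln\xi_m$. This completes parts 1 and 2 of Theorem 1.

### D. Channels on Which Subdiagonal Precoders Give No Gain

The suboptimality of subdiagonal precoders does not require a powerful relay.

*Proposition 1:* Let $0<a\le1$, $P\ge4$ and $Q>0$. Then $R_1^{(k)}(P,Q)=C(P)$ for every $k$, whereas $R_\infty(P,Q)>C(P)$.

*Proof:* Take $\beta=0$ and $L=1+P\ge5$. If $D$ is subdiagonal, then $K$ is diagonal. Each row of $G$ has squared norm $(1+a^2d^2)/(1+d^2)\le1$, where $d$ is the entry of $D$ in that row. Hence $\sum_ig_i\le k$.

The function $\phi$ is convex on $[0,2]$ and concave on $[2,\infty)$. Its tangent at $L$ lies above it on $[2,\infty)$. At the origin this tangent has the value
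$$\ln L-2+2/L\ge\ln5-8/5>0,$$
so it lies above $\phi$ on $[0,2]$ as well. Its slope is positive, and therefore $\sum_i\phi(Lg_i)\le k\phi(L)$. By (9), $\mathcal I\le k\ln(1+P)$, and $D=0$ attains this value.

On the other hand, $R_\infty(P,\cdot)$ is concave and nondecreasing. It equals $C(P)$ at zero and tends to $C((1+a^2)P)$ by Theorem 2. It therefore exceeds $C(P)$ at every $Q>0$. ∎

*Remark 1:* Proposition 1 contradicts [7, Theorem 1]. The proof in [7, Appendix D] correctly observes that the problem becomes invariant under orthogonal similarity when triangularity is relaxed to nilpotency. It uses this freedom to make $D^TD$ diagonal, and then also takes $D$ to be triangular. In general, no single similarity achieves both.

### E. Distance From the Cut-Set Bound

The capacity with arbitrary strictly causal relaying is at most the cut-set bound [1], [2],
$$\overline C=\max_{0\le\rho\le1}C\Big(\min\big\{P+Q+2\rho\sqrt{PQ},\ (1-\rho^2)(1+a^2)P\big\}\Big).\tag{15}$$

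***Theorem 3:*** With suprema taken over all $a,P,Q>0$,
$$\sup\,(\overline C-R_{\rm TS})=\sup\,(\overline C-R_1)=\ln(5/3).$$

*Proof:* See Appendix D. ∎

This is about $0.737$ bits, compared with one bit for the AF scheme of [6]. Decode-and-forward and compress-and-forward are known to be within half a bit of $\overline C$; see [6].

## V. NUMERICAL EXAMPLES

*Example 1:* Let $a=1$, $P=4$, $Q=64$ and $k=3$. In the notation of [7], this is the channel with $a=1$, $b=4$, $N=1$ and $c_1=c_2=12$. Take (13) with $m=t=2$, together with a rank-two covariance:
$$D=\begin{bmatrix}0&0&0\\2&0&0\\-4&2&0\end{bmatrix},\qquad\Sigma=\operatorname{diag}(6,6,0).$$
The relay energy is $168\le kQ$. Also,
$$K=\begin{bmatrix}1&0&0\\0&5&-8\\0&-8&21\end{bmatrix},\qquad K+H\Sigma H^T=\begin{bmatrix}7&12&-24\\12&35&-44\\-24&-44&141\end{bmatrix}.$$
The determinants are $41$ and $5873$, so $e^{\mathcal I}=5873/41>143$. By Proposition 1, every subdiagonal precoder has $e^{\mathcal I}\le125$. Appending slots in which the relay is silent gives a counterexample for every $k\ge3$.

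*Example 2:* The table lists the worst-case loss with unconstrained relay power, and the gain at which it is approached.

| Memory $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Loss $\frac12\log_2\xi_m$ (bits) | 0.500 | 0.347 | 0.276 | 0.232 | 0.203 |
| $a^2=\xi_m-1$ | 1 | 0.618 | 0.466 | 0.380 | 0.325 |

In this regime, the gain of memory $m$ over direct transmission has a positive limit as $P\to\infty$ exactly when $a^2>\xi_m-1$. For $a^2=0.1$, this requires $m\ge26$.

## VI. CONCLUSION

Subdiagonal precoders are not rate-optimal in general for strictly causal AF relaying. With rates optimized over the block length, their worst-case loss is exactly half a bit relative to general precoders, and exactly $\log_2(5/3)$ bits relative to the cut-set bound. Additional memory removes the first of these losses uniformly over all channels, although no fixed memory removes it entirely.

For $m\ge2$, we have found the exact worst-case loss only when the relay power is unconstrained, and our proof that $\Gamma_m\to0$ gives no rate of convergence. Whether $\Gamma_m=\frac12\ln\xi_m$ for all $m$ is left open.

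## APPENDIX A
## PROOF OF LEMMA 3

Let $W$ be strictly lower triangular. We use causality through the facts that $\det H=\det J_\alpha=\det J_\beta=1$ and $\operatorname{Tr}W=0$.

Put $\theta=\beta/s$, $\bar\theta=\alpha/s$ and $\kappa=\theta^{-\theta}\bar\theta^{-\bar\theta}$. The weighted arithmetic–geometric mean (AM–GM) inequality gives $\sqrt\kappa\le\sqrt\theta+\sqrt{\bar\theta}$. With $y=2\sqrt{\theta\bar\theta}\le1$, we obtain
$$\kappa\le1+y\le2,\qquad\kappa(\theta^2+\bar\theta^2)\le(1+y)\Big(1-\frac{y^2}2\Big)\le1+y-\frac{y^2}2\le\frac32.\tag{16}$$

*1) Comparison with a matrix of unit determinant.* Define positive definite matrices $A$ and $B$ by
$$A^2=H^{-1}J_\alpha J_\alpha^TH^{-T},\qquad B^2=H^{-T}J_\beta^TJ_\beta H^{-1}.$$
Both have determinant one. For $x>0$, AM–GM gives
$$\alpha^2+x\ge\kappa\alpha^{2\bar\theta}x^{\theta},\qquad\beta^2+x\ge\kappa\beta^{2\theta}x^{\bar\theta}.$$
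Applying these to the eigenvalues of $A^2$ and $B^2$ and using (5) yields
$$H^{-1}KH^{-T}\succeq\frac{\kappa\alpha^{2\bar\theta}}{1+\alpha^2}A^{2\theta},\qquad M\succeq\frac{\kappa\beta^{2\theta}}{1+\beta^2}H^TB^{2\bar\theta}H.$$
The product of the two scalar factors is $s^2/\Pi$.

The numbers $1/g_i$ are the eigenvalues of $M\cdot H^{-1}KH^{-T}$. The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. Let $T=B^{\bar\theta}HA^\theta$, and let $\tau_i$ be the eigenvalues of $T^TT$ in the matching order. Then
$$Lg_i\le\frac{L\Pi}{s^2\tau_i}\le\frac u{\tau_i},\qquad\prod_i\tau_i=1.$$
By (7),
$$\sum_i\phi(Lg_i)\le\sum_i\Big(\ln\frac u{\tau_i}-1+\frac{\tau_i}u\Big)=k(\ln u-1)+\frac{\|T\|^2}u.\tag{17}$$

*2) The norm of $T$.* Let $a_j$ and $b_i$ be the eigenvalues of $A$ and $B$. Let $\tilde H$ represent $H$ with its rows in the eigenbasis of $B$ and its columns in that of $A$. Hölder's inequality gives the Frobenius-norm case of the Heinz inequality:
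$$\|T\|^2=\sum_{i,j}b_i^{2\bar\theta}a_j^{2\theta}\tilde H_{ij}^2\le\|BH\|^{2\bar\theta}\|HA\|^{2\theta}=\|J_\beta\|^{2\bar\theta}\|J_\alpha\|^{2\theta}.$$
Put $w=\|W\|^2/k$. Since $\operatorname{Tr}W=0$, we have $\|J_\alpha\|^2=k(1+\alpha^4w)$ and $\|J_\beta\|^2=k(1+\beta^4w)$. By AM–GM and (16),
$$\frac{\|T\|^2}k\le\kappa\big[\theta^2(1+\alpha^4w)+\bar\theta^2(1+\beta^4w)\big]\le\frac32+\frac{2(\alpha^2+\beta^2)}{s^2}\,\alpha^2\beta^2w.$$
Now $\Pi-2(\alpha^2+\beta^2)=(1-\alpha^2)(1-\beta^2)\ge0$, and $u\ge L\Pi/s^2$. Hence
$$\frac{\|T\|^2}u\le\frac{3k}{2u}+\frac{\alpha^2\beta^2}L\|W\|^2.$$
Substitute this in (17). The last term cancels the penalty in (8), which proves the lemma. ∎

## APPENDIX B
## PROOF OF THE CONVERSE IN THEOREM 2

Put $c=1+a^2$ and $\gamma=\max\{1,\ a^{2/m}c^{1-1/m}\}$. Since $\Delta_m(a)=\frac12\ln(c/\gamma)$, it suffices to show that
$$\limsup_{P\to\infty}\big[2R_m(P,\infty)-\ln P\big]\le\ln\gamma.\tag{18}$$

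*Lemma 4:* Let $D$ have rows $1,\dots,n$ and columns $1-m,\dots,n$, with $D_{ij}=0$ unless $1\le i-j\le m$. Put $H_{ij}=\delta_{ij}+aD_{ij}$. For every set $\mathcal S$ of $n$ columns,
$$(\det H_{\mathcal S})^2\le\gamma^n\det(I+DD^T).$$

*Proof:* We use twice the fact that a principal minor of a matrix $\succeq I$ is at most its determinant. Assume that $\det H_{\mathcal S}\ne0$, and let $p$ be the largest omitted column. If $p\le0$, then $\det H_{\mathcal S}=1$ and the claim holds.

Otherwise, columns $p+1,\dots,n$ vanish on rows $1,\dots,p$ and form a unit triangular block on the other rows. Deleting the rows and columns beyond $p$ preserves the minor and does not increase the right side. We may thus assume that $p=n$.

*1) Truncated null vectors.* There is a vector $x$ supported on $\mathcal S\cup\{n\}$ with $x_n=1$ and $Hx=0$. It has a nonzero entry with index at most zero. Otherwise the recursion $x_i=-a(Dx)_i$ would force $x=0$.

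Let $\ell=\lceil n/m\rceil$. For $1\le j\le\ell$, let $z_j$ agree with $x$ on indices up to $(j-1)m$ and vanish afterwards. Each $z_j$ is nonzero and supported on $\mathcal S$. Let $\mathcal B_j$ be the set of rows $i$ with $(j-1)m<i\le jm$. Then:

- before $\mathcal B_j$, the vector $Hz_j$ agrees with $Hx=0$;
- on $\mathcal B_j$, we have $Hz_j=aDz_j$;
- after $\mathcal B_j$, both $Dz_j$ and $Hz_j$ vanish.

The vectors $Hz_j$ are nonzero because $H_{\mathcal S}$ is invertible, and their supports are disjoint. So $z_1,\dots,z_\ell$ are linearly independent. Extend them to a basis $z_1,\dots,z_n$ of $\mathbb R^{\mathcal S}$, and let $\delta$ be its determinant.

*2) Two Gram determinants.* Let $e_j$ be the distance of $Hz_j$ from the span of $Hz_1,\dots,Hz_{j-1}$. Write $\hat z=(z,Dz)$, and apply Gram–Schmidt orthogonalization to
$$\hat z_1,\dots,\hat z_\ell,\ \hat x,\ \hat z_{\ell+1},\dots,\hat z_n.$$
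Let $f_j$ be the residual length of $\hat z_j$, and $f_0$ that of $\hat x$. Since $x_n=1$, the vectors $z_1,\dots,z_n,x$ form a basis of $\mathbb R^{\mathcal S\cup\{n\}}$ with determinant $\pm\delta$. Therefore
$$\prod_{j=1}^ne_j^2=\delta^2(\det H_{\mathcal S})^2,\qquad\prod_{j=0}^nf_j^2\le\delta^2\det(I+D^TD).\tag{19}$$

We compare the factors.

- For $1\le j\le\ell$, the vectors $Dz_1,\dots,Dz_{j-1}$ vanish on $\mathcal B_j$. Hence $f_j\ge\|Hz_j\|/a\ge e_j/a$.
- Every $z_j$ vanishes at index $n$, and $x_n=1$. Hence $f_0\ge1$.
- For $j>\ell$, we have $e_j\le\sqrt c\,f_j$. This holds because $\|Hz\|\le\sqrt c\,\|\hat z\|$ for all $z$, and $Hx=0$.

Substituting in (19) gives $(\det H_{\mathcal S})^2\le a^{2\ell}c^{n-\ell}\det(I+DD^T)$. Finally, $a^{2\ell}c^{n-\ell}\le\gamma^n$ because $\ell\ge n/m$ and $a^2<c$. ∎

We now prove (18). Let $D$ be a $k\times k$ precoder of memory $m$. Take $\beta=0$ and $L=P$, and put $\varepsilon=e/P$. By (7) and (9),
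$$\mathcal I\le k\ln P+\sum_{i=1}^k\ln(g_i+\varepsilon).\tag{20}$$
Here the $g_i\in[0,c]$ are the generalized eigenvalues of the pair $(HH^T,K)$.

Fix $n$. Replacing $D$ by a direct sum of copies of itself leaves the average of $\ln(g_i+\varepsilon)$ unchanged, so assume that $n+m$ divides $k$. Split the indices into consecutive segments of length $n+m$, and discard the first $m$ rows of each segment.

The remaining rows of a segment involve only the columns of that segment. The pair $(HH^T,K)$, restricted to the remaining rows, is therefore a direct sum of pairs of the type in Lemma 4. By the Cauchy–Binet formula and Lemma 4, the generalized eigenvalues $g'_1,\dots,g'_n\in[0,c]$ of each summand satisfy $\prod_ig'_i\le\binom{n+m}m\gamma^n$. Consequently,
$$\prod_{i=1}^n(g_i'+\varepsilon)\le\binom{n+m}m\gamma^n+n\varepsilon(c+\varepsilon)^{n-1}.$$

By Cauchy interlacing, restoring one discarded row adds at most $\ln(c+\varepsilon)$ to the sum in (20). Thus, uniformly in $k$ and $D$,
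$$\frac{\mathcal I}k-\ln P\le\frac1{n+m}\Big[m\ln(c+\varepsilon)+\ln\Big(\tbinom{n+m}m\gamma^n+n\varepsilon(c+\varepsilon)^{n-1}\Big)\Big].$$
Letting $P\to\infty$ and then $n\to\infty$ proves (18). ∎

## APPENDIX C
## PROOF OF PART 3 OF THEOREM 1

By (10), it suffices to show that $F_\infty-F_m\to0$ uniformly in $(\alpha,\beta,L)$. Suppose instead that $F_\infty-F_m$ is bounded away from zero along a sequence of points $(\alpha_m,\beta_m,L_m)$ with $m\to\infty$.

Reflecting $W$ in its antidiagonal preserves its memory and interchanges the roles of $\alpha$ and $\beta$ in (8). We may therefore assume that $\beta_m\le\alpha_m$. Passing to a subsequence, let the points converge to $(\alpha_*,\beta_*,L_*)\in[0,\infty]^3$. In each of four cases we show that the difference tends to zero, which is a contradiction.

*1) Case of $\alpha_*=\infty$.* By (6) and (7),
$$F_\infty\le\phi(L)+\ln(1+\alpha^{-2})\le F_1+\ln(1+\alpha^{-2}).$$

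*2) Case of $\alpha_*=0$.* Here $s\to0$, so assume that $4es\le1$. If $\sigma_i$ are the singular values of $W$, then those of $K^{-1/2}WM^{-1/2}$ are $\omega(\sigma_i)$. This matrix differs from $G$ by at most one in operator norm. In a suitable order, therefore, $\sqrt{g_i}\le\omega(\sigma_i)+1$.

If $\omega(\sigma_i)\ge s^{-1/2}$, then (7) and (11) give
$$\phi(Lg_i)-\alpha^2\beta^2\sigma_i^2/L\le F_{\rm TS}+2\sqrt s.$$
Otherwise $g_i\le4/s$, and Lemma 2 gives
$$\phi(Lg_i)\le\ln_+(4L/s)\le\max\{0,\ \ln(L/s^2)-1\}\le F_{\rm TS}.$$
Summing over $i$ yields $F_\infty\le F_1+2\sqrt s$.

*3) Case of $0<\alpha_*<\infty$ and $L_*<\infty$.* If $L_*=0$, then (6) shows that $F_\infty=F_m=0$ eventually. Let $L_*>0$, and use a star for quantities evaluated at the limit point. For each fixed $W$, the value $F(W)$ is continuous in the parameters. Hence $\liminf F_m\ge F_\infty^*$.

For any $c>1$, we eventually have $\alpha_m\ge\alpha_*/c$, $\beta_m\ge\beta_*/c$ and $L_m\le cL_*$. Then, for every $W$,
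$$K\succeq c^{-2}K^*,\qquad M\succeq c^{-2}M^*.\tag{21}$$
It follows that $L_mg_i\le c^5L_*g_i^*$. Also, the penalty in (8) is at least $c^{-5}$ times its starred value. By (6) and (7),
$$F_\infty\le5\ln c+c^{-5}F_\infty^*+(1-c^{-5})\,\phi\big(L_*(1+\alpha_*^{-2})\big).$$
Letting $c\downarrow1$ gives $\limsup F_\infty\le F_\infty^*$.

*4) Case of $0<\alpha_*<\infty$ and $L_*=\infty$.* Fix $\eta>0$. Let $h_i$ be the singular values of $H$, and define
$$E(W)=\sum_i2\ln\max\{h_i,\eta\}-\ln\det K-\ln\det M.$$
Since $\prod_ih_i=1$, the first sum equals $\sum_i\ln_+(\eta^2/h_i^2)$. Let $E^*$ be the supremum of $E(W)/k$ over all $k$ and $W$, evaluated at $(\alpha_*,\beta_*)$. It is finite because $HH^T+\eta^2I\preceq(1+\alpha^{-2}+\eta^2)K$.

*a) Upper bound.* Let $\chi(y)=y$ for $0\le y\le1$, and $\chi(y)=1+\ln y$ for $y\ge1$. Then $\phi(u)=\ln u-1+\chi(1/u)$, so
$$F(W)=k(\ln L-1)-\ln\det K-\ln\det M+\sum_i\chi\Big(\frac1{Lg_i}\Big)-\frac{\alpha^2\beta^2}L\|W\|^2.\tag{22}$$
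The numbers $1/g_i$ are the nonzero eigenvalues of $\Psi^T\Psi$, where
$$\Psi=\begin{bmatrix}I\\ \beta W\end{bmatrix}H^{-1}\begin{bmatrix}I&\alpha W\end{bmatrix}=\begin{bmatrix}0&0\\0&\alpha\beta\end{bmatrix}\otimes W+\begin{bmatrix}1&-\alpha\\-\beta&\alpha\beta\end{bmatrix}\otimes H^{-1}+\begin{bmatrix}0&\alpha\\ \beta&-\alpha\beta\end{bmatrix}\otimes I.$$
Call the three summands $\Psi_1,\Psi_2,\Psi_3$. The $2\times2$ factors of $\Psi_1$ and $\Psi_2$ have rank one, and
$$\Psi^T\Psi\preceq(1+\eta)\Psi_1^T\Psi_1+2(1+\eta^{-1})\big(\Psi_2^T\Psi_2+\Psi_3^T\Psi_3\big).$$

Rotfel'd's inequality [9] states that $\operatorname{Tr}\chi(A+B)\le\operatorname{Tr}\chi(A)+\operatorname{Tr}\chi(B)$ for $A,B\succeq0$, whenever $\chi$ is concave and nondecreasing with $\chi(0)=0$. Hence, for a constant $c_\eta$ that is independent of $W$, $k$ and the point of the sequence,
$$\sum_i\chi\Big(\frac1{Lg_i}\Big)\le\sum_i\chi\Big(\frac{(1+\eta)\alpha^2\beta^2\sigma_i^2}L\Big)+\sum_i\chi\Big(\frac{c_\eta}{Lh_i^2}\Big)+\frac{2kc_\eta}L.$$
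For $x,y\ge0$ we have $\chi(xy)\le x+\ln_+y$. Apply this with $y=1+\eta$ in the first sum on the right, and with $y=\eta^2/h_i^2$ in the second. Then (22) gives
$$F(W)/k\le\ln L-1+E(W)/k+\eta+c_\eta(2+\eta^{-2})/L.$$
The comparison (21) remains valid in the present case, and so
$$\limsup\,(F_\infty-\ln L_m+1)\le E^*+\eta.\tag{23}$$

*b) Lower bound.* Fix a $k\times k$ precoder $W$, and let $H=U|H|$ be the polar decomposition. The matrix
$$W'=I_n\otimes W+\eta\,S_n\otimes U$$
is strictly lower triangular and has memory at most $2k$, for every $n$. Primes will denote its associated quantities.

The matrix $H'$ has the same singular values as $\bigoplus_i(h_iI_n+\eta S_n)$. The $i$th summand has a minor of order $n-1$ equal to $\max\{h_i,\eta\}^{n-1}$. So the product of the $q=k(n-1)$ largest singular values of $H'$ is at least $\prod_i\max\{h_i,\eta\}^{n-1}$.

Such products are submultiplicative. Since $H'=K'^{1/2}G'M'^{1/2}$ and $K',M'\succeq I$, the $q$ largest gains satisfy
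$$\sum_{i\le q}\ln g_i'\ge(n-1)\sum_i2\ln\max\{h_i,\eta\}-\ln\det K'-\ln\det M'.$$
The triangle inequality gives
$$K'\preceq(1+\alpha\eta)^2I_n\otimes K,\qquad M'\preceq(1+\beta\eta)^2I_n\otimes M,$$
and we also have $\|W'\|^2\le n(\|W\|^2+k\eta^2)$.

Use $\phi(u)\ge\ln u-1$ on the $q$ largest modes and $\phi\ge0$ on the rest. Letting $n\to\infty$ gives
$$F_{2k}\ge\ln L-1+\frac{E(W)}k-2(\alpha+\beta)\eta-\frac{\alpha^2\beta^2}L\Big(\frac{\|W\|^2}k+\eta^2\Big).$$
Pass to the limit along the sequence, and then take the supremum over $k$ and $W$. This gives
$$\liminf\,(F_m-\ln L_m+1)\ge E^*-4\alpha_*\eta.$$
Together with (23), we obtain $\limsup(F_\infty-F_m)\le(1+4\alpha_*)\eta$. Since $\eta$ is arbitrary, the proof is complete. ∎

## APPENDIX D
## PROOF OF THEOREM 3

*1) Upper bound.* Fix $L,\beta>0$. Let $\rho$ attain the maximum in (15), let $\zeta$ be the corresponding minimum, and put $p=(1-\rho^2)P$. The second term of the minimum gives $p\ge\zeta\alpha^2/(1+\alpha^2)$. The first term and the Cauchy–Schwarz inequality give
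$$\zeta\le p+\big(\rho\sqrt P+\sqrt Q\big)^2\le p+(1+\beta^{-2})(\rho^2P+\beta^2Q).$$
Therefore
$$P+\beta^2Q\ge\frac{p+\beta^2\zeta}{1+\beta^2}\ge\zeta\,\frac{\Pi-1}\Pi,\qquad\text{and so}\qquad2\overline C-\frac{P+\beta^2Q}L\le\phi\Big(\frac{L\Pi}{\Pi-1}\Big).$$

If $s\le1$, then $\alpha\beta\le s^2/4$ implies $\Pi\ge(1+s^2/4)^2$. Hence
$$\frac\Pi{\Pi-1}\le\frac{(4+s^2)^2}{s^2(8+s^2)}\le\frac{25}{9s^2}.$$
If $s>1$, dividing $\alpha$ and $\beta$ by $s$ decreases $\Pi$, so $\Pi/(\Pi-1)\le25/9$. In both cases, Lemma 2 gives
$$\phi\Big(\frac{L\Pi}{\Pi-1}\Big)\le\phi\Big(\frac{25v}9\Big)=\ln\frac{25}9+\ln v-1+\frac9{25v}\le\ln\frac{25}9+F_{\rm TS}.$$
By Lemma 1, $\overline C\le R_{\rm TS}+\ln(5/3)$.

*2) Sharpness.* Take $a=2$, $P=29t$ and $Q=64t$. At $\rho^2=4/29$, both terms of the minimum in (15) equal $125t$. Thus $2\overline C\ge\ln(1+125t)$.

Take $\beta=1/2$ and $L=45t$, so that $(P+\beta^2Q)/L=1$. For a subdiagonal $W$ with entries $w_i$, the matrix $G$ is bidiagonal. Its diagonal entries lie in $(0,1]$, and its subdiagonal entries $w_i/(1+w_i^2/4)$ lie in $[-1,1]$.

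The expansion of a minor of a bidiagonal matrix has at most one nonzero term. By (3), replacing all entries on the two diagonals by one can only increase $\det(I+\lambda G^TG)$ for $\lambda>0$. With $\lambda=L/e$, (7) and (9) therefore give
$$\mathcal I\le k+\ln\det\big(I+\lambda(I+S_k)(I+S_k)^T\big).$$
The pivots of this tridiagonal matrix satisfy $\delta_1=1+\lambda$ and $\delta_{i+1}=1+2\lambda-\lambda^2/\delta_i$. By induction, they are at most the fixed point $\lambda+\frac12+\sqrt{\lambda+\frac14}$.

Hence $2R_1\le\ln(45t)+o(1)$ as $t\to\infty$, and
$$\liminf_{t\to\infty}\,(\overline C-R_1)\ge\frac12\ln\frac{125}{45}=\ln\frac53.$$
Since $R_{\rm TS}\le R_1$, both suprema equal $\ln(5/3)$. ∎

## REFERENCES

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, pp. 572–584, 1979.

[2] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1545–1561, 2006.

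[3] C. Kim, Y. Sung, and Y. H. Lee, "A joint time-invariant filtering approach to the linear Gaussian relay problem," *IEEE Trans. Signal Process.*, vol. 60, no. 8, pp. 4360–4375, 2012.

[4] Y. Sung and C. Kim, "The capacity for the linear time-invariant Gaussian relay channel," arXiv:1109.5426, 2011.

[5] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495, 2024.

[6] W. Chang, S.-Y. Chung, and Y. H. Lee, "Gaussian relay channel capacity to within a fixed number of bits," arXiv:1011.5065, 2010.

[7] R. H. Gohary and H. Yanikomeroglu, "Joint optimization of the transmit covariance and relay precoder in general Gaussian amplify-and-forward relay channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 5331–5351, 2013.

[8] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," arXiv:1008.3813, 2010.

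[9] R. Bhatia, *Matrix Analysis*. New York, NY, USA: Springer, 1997.

[10] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.
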